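# A SHORT CONVERGENCE PROOF FOR A TRUST REGION METHOD FOR GENERALIZED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the convergence theorem of Jiang, Fukushima, Qi, and Sun on their trust region method for the generalized complementarity problem with continuously differentiable data. Every accumulation point is stationary for the merit function, and it solves the problem if it is regular. If an accumulation point is BD-regular, the whole sequence converges to it Q-superlinearly, and Q-quadratically when the data have Lipschitz continuous Jacobians. Stationarity is obtained by passing to the limit in one inequality, which comes from inspecting the last trust region that contains a prescribed step. The rates come from Euler's identity and Taylor's formula, without the calculus of semismooth functions.

**Key words.** generalized complementarity problem, Fischer–Burmeister function, trust region method, global and superlinear convergence

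**AMS subject classifications.** 90C33, 65K10

## 1. Introduction.

Given continuously differentiable maps $F,G:\Re^n\to\Re^n$, the generalized complementarity problem (GCP) asks for a point $x$ with

$$F(x)\ge 0,\qquad G(x)\ge 0,\qquad F(x)^TG(x)=0. \tag{1.1}$$

The choice $G(x)=x$ gives the nonlinear complementarity problem.

Jiang, Fukushima, Qi, and Sun [7] rewrite (1.1) as a nonsmooth equation $H(x)=0$ and minimize $\Phi=\frac12\|H\|_2^2$ by a trust region method. As in [6, 12], every iteration starts with a radius no smaller than a fixed constant. Their main result is that accumulation points are stationary and, if regular, solve the GCP [7, Theorem 5.4], and that a BD-regular accumulation point attracts the whole sequence superlinearly, or quadratically for Lipschitz Jacobians [7, Theorem 6.5]. They also show that each iteration is finite [7, Proposition 3.1] and that $\liminf\|\nabla\Phi(x^k)\|=0$ if the chosen generalized Jacobians are bounded [7, Theorem 5.5]. We prove all four statements with no additional hypothesis.

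The global proof in [7] starts from Powell's Cauchy decrease estimate [15]. It then shows that small radii are accepted uniformly near a nonstationary point, bounds the accepted radii from below, and sums the decreases to reach a contradiction. Finiteness of an iteration needs a separate analysis of the acceptance ratio. The local proof imports the strong semismoothness of the Fischer–Burmeister function, two composition theorems [4, 13], and Qi's theorem on the generalized Newton method [16]. The later treatments of related methods known to us rely on similar tools; see [2, 8, 9]. Recent general trust region analyses also use Cauchy decrease or a substitute for it [11, 18, 19].

We replace the global chain by one inequality, Lemma 3.1. Fix a step $s$ and look at the last trial of an iteration in which $s$ is feasible. If that trial is accepted, the reduction predicted for $s$ is controlled by the actual reduction. If it is rejected, it is controlled by the linearization error of $\Phi$ at the scale of $s$. Since $s$ is fixed, we may let $k\to\infty$ first and $s\to0$ afterwards. Stationarity then follows from the definition of the derivative, with no Cauchy estimate, uniform acceptance lemma, or bound on accepted radii. The same inequality shows that each iteration is finite. For the local result, Euler's identity reduces the Newton error to ordinary Taylor remainders.

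Several ingredients have precedents. The closest global arguments we know are those of Fletcher [5, Chapter 5] and Martínez and Santos [12]. They also pass to the limit with comparison steps, but treat separately the cases in which the radii do and do not tend to zero. Freezing a step length and using continuity is familiar from Armijo line searches [14]. We have not seen Lemma 3.1 elsewhere. Euler's identity underlies the usual verification of semismoothness of the Fischer–Burmeister function [2, 4], and the derivation of Newton rates from an estimate such as (6.1) goes back to [10, 16, 17]. Section 6 applies these known ideas directly to $H$. The sign argument in section 4 follows [1, 7], and the summation in Theorem 5.2 follows [7].

Section 2 describes the reformulation, and section 3 gives the algorithm and the basic inequality. Section 4 treats regular stationary points. Global and superlinear convergence are proved in sections 5 and 6, and section 7 concludes.

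We write $\|\cdot\|$ for an arbitrary fixed norm on $\Re^n$ and $\|\cdot\|_2$ for the Euclidean norm. The Jacobian of a map $w$ is $w'$, the $i$th row of a matrix $V$ is $V_{i\cdot}$, and $\mathbf 1=(1,1)^T$.

## 2. Reformulation and preliminaries.

The Fischer–Burmeister function [3] is $\phi(u):=\|u\|_2-\mathbf 1^Tu$ for $u\in\Re^2$. Put

$$u_i(x):=(F_i(x),G_i(x))^T,\qquad H_i(x):=\phi(u_i(x)),\qquad \Phi(x):=\tfrac12\|H(x)\|_2^2 .$$

Squaring shows that

$$\phi(a,b)=0\iff a,b\ge0,\ ab=0;\qquad \phi(a,b)<0\iff a,b>0. \tag{2.1}$$

Thus (1.1) is equivalent to $H(x)=0$.

The set $\partial_BH(x)$ consists of the matrices $V$ for which $(x,V)$ lies in the closure of $\{(y,H'(y)) : H\text{ is differentiable at }y\}$. In particular, $\partial_BH$ has a closed graph. We record the standard formulas for $V$ and $\nabla\Phi$ in polar form.

**LEMMA 2.1.** *Let $V\in\partial_BH(x)$. There are Euclidean unit vectors $e_i\in\Re^2$ such that $u_i(x)=\|u_i(x)\|_2\,e_i$ and, with $d_i:=e_i-\mathbf 1$,*

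$$H_i(x)=d_i^Tu_i(x),\qquad V_{i\cdot}=d_i^Tu_i'(x),\qquad i=1,\dots,n. \tag{2.2}$$

*Moreover, $\Phi$ is continuously differentiable and $\nabla\Phi(x)=V^TH(x)$.*

*Proof.* The first formula in (2.2), which is Euler's identity for $\phi$, holds for any such $e_i$. For the second, suppose first that $H$ is differentiable at $x$ and $V=H'(x)$. If $u_i(x)\neq0$, use the chain rule. If $u_i(x)=0$, then $\|u_i\|_2=H_i+F_i+G_i$ is differentiable and minimal at $x$, so $\|u_i(x+h)\|_2=o(\|h\|)$. Hence $u_i'(x)=0$ and $H_i'(x)=0$, and any $e_i$ will do. The general case follows by taking limits, since the unit circle is compact.

The gradient of $\frac12\phi^2$ at $u=\|u\|_2e$, $\|e\|_2=1$, is $\phi(u)(e-\mathbf 1)$. This includes $u=0$, because $\phi(u)=O(\|u\|_2)$, and the same bound gives continuity of the gradient there. The chain rule and (2.2) yield the last assertion. ∎

By (2.2), $\partial_BH$ is locally bounded. Its values are nonempty, because $H$ is differentiable outside the boundaries of the closed sets $\{u_i=0\}$, and these boundaries are nowhere dense.

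## 3. Algorithm.

Given $x^k$ and $V_k\in\partial_BH(x^k)$, the reduction predicted for a step $s$ is

$$p_k(s):=\Phi(x^k)-\tfrac12\|H(x^k)+V_ks\|_2^2=-\nabla\Phi(x^k)^Ts-\tfrac12\|V_ks\|_2^2. \tag{3.1}$$

**ALGORITHM.**

*Step 0.* Fix $0<\alpha_1<\alpha_2<1$, $0<\rho_1<1$, $\Delta_{\min}>0$, and $x^1\in\Re^n$. Put $k:=1$.

*Step 1.* Stop if $\nabla\Phi(x^k)=0$. Otherwise pick $V_k\in\partial_BH(x^k)$ and a radius $\hat\Delta\ge\Delta_{\min}$.

*Step 2.* Find a maximizer $\hat s$ of $p_k$ on $\{s:\|s\|\le\hat\Delta\}$.

*Step 3.* If

$$\Phi(x^k)-\Phi(x^k+\hat s)\ge\rho_1p_k(\hat s), \tag{3.2}$$

accept the step: put $x^{k+1}:=x^k+\hat s$, increase $k$ by one, and go to Step 1. Otherwise reject it, replace $\hat\Delta$ by a number in $[\alpha_1\hat\Delta,\alpha_2\hat\Delta]$, and go to Step 2.

*Remark.* Since $p_k(0)=0$ and $\nabla p_k(0)\ne0$, we have $p_k(\hat s)>0$, so (3.2) is the ratio test of [7]. In that paper the radius in Step 1 is $\max\{\Delta_{\min},\Delta_k\}$, where $\Delta_k$ is given by a particular updating rule. The method of [7] is therefore an instance of the one above.

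We call one pass through Steps 2 and 3 a *trial*. Put $a_k:=\Phi(x^k)-\Phi(x^{k+1})$ if iteration $k$ accepts a step, and $a_k:=0$ if it never does. Define the linearization error

$$E(x,t):=\max_{\|h\|\le t}\,\{\Phi(x+h)-\Phi(x)-\nabla\Phi(x)^Th\}\ \ge 0 .$$

For fixed $t$ it is continuous in $x$, being the maximum of a jointly continuous function over a fixed compact set. For fixed $x$ it is $o(t)$ as $t\downarrow0$, by the definition of the derivative.

**LEMMA 3.1.** *At every iteration $k$ that reaches Step 2, and for every $s$ with $0<\|s\|\le\Delta_{\min}$,*

$$p_k(s)\le\frac{a_k}{\rho_1}+\frac{E(x^k,\|s\|/\alpha_1)}{1-\rho_1}. \tag{3.3}$$

*Proof.* The step $s$ is feasible in the first trial, and the radii decrease geometrically. So there is a last trial in which $s$ is feasible. Let $\hat\Delta$ and $\hat s$ be its radius and step. Then $p_k(s)\le p_k(\hat s)$.

If this trial is accepted, then $\rho_1p_k(\hat s)\le a_k$. If it is rejected, the next radius is less than $\|s\|$, so $\|\hat s\|\le\hat\Delta<\|s\|/\alpha_1$. The failure of (3.2), together with (3.1), then gives

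$$(1-\rho_1)p_k(\hat s)<\Phi(x^k+\hat s)-\Phi(x^k)+p_k(\hat s)\le E(x^k,\|s\|/\alpha_1).\qquad∎$$

**PROPOSITION 3.2.** *Every iteration that reaches Step 2 accepts a step after finitely many trials.*

*Proof.* Otherwise $a_k=0$, and (3.3) gives $-\nabla\Phi(x^k)^Ts\le o(\|s\|)$ as $s\to0$. This forces $\nabla\Phi(x^k)=0$, which Step 1 excludes. ∎

## 4. Regularity condition.

By (2.1), the complementarity, positive, and negative index sets of [7] at a point $x$ are

$$\mathcal C=\{i:H_i(x)=0\},\qquad \mathcal P=\{i:H_i(x)<0\},\qquad \mathcal N=\{i:H_i(x)>0\}.$$

**DEFINITION 4.1** (see [7]). The GCP is *regular* at $x$ if $F'(x)^Tz^1+G'(x)^Tz^2\ne0$ whenever $z^1,z^2\in\Re^n$ are nonzero vectors that vanish on $\mathcal C$, are positive on $\mathcal P$, and are negative on $\mathcal N$.

**PROPOSITION 4.2.** *If $\nabla\Phi(x)=0$ and the GCP is regular at $x$, then $x$ solves the GCP.*

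*Proof.* Take $e_i$ and $d_i$ from Lemma 2.1 and put $(z_i^1,z_i^2):=H_i(x)d_i^T$. Then

$$F'(x)^Tz^1+G'(x)^Tz^2=\nabla\Phi(x)=0 .$$

If $H_i(x)\ne0$, then $e_i$ is neither $(1,0)^T$ nor $(0,1)^T$ by (2.1), so both entries of $d_i$ are negative. Thus $z^1$ and $z^2$ have the signs prescribed in Definition 4.1, and both are nonzero unless $H(x)=0$. Regularity gives $H(x)=0$. ∎

## 5. Global convergence.

If the algorithm stops, it does so at a stationary point. From now on we assume, as in [7], that it produces an infinite sequence $\{x^k\}$. Since $a_k\geq0$ and $\Phi\ge0$, we have $\sum_ka_k\le\Phi(x^1)$, and so $a_k\to0$.

**THEOREM 5.1.** *Every accumulation point $x^*$ of $\{x^k\}$ is a stationary point of $\Phi$. If the GCP is regular at $x^*$, then $x^*$ solves the GCP.*

*Proof.* As $\partial_BH$ is locally bounded, $(x^k,V_k)\to(x^*,V)$ along a subsequence, for some matrix $V$. Fix $s$ with $0<\|s\|\le\Delta_{\min}$ and pass to the limit in (3.3):

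$$-\nabla\Phi(x^*)^Ts\le\tfrac12\|Vs\|_2^2+\frac{E(x^*,\|s\|/\alpha_1)}{1-\rho_1}.$$

The right-hand side is $o(\|s\|)$ as $s\to0$, so $\nabla\Phi(x^*)=0$. Proposition 4.2 gives the second assertion. ∎

The next result covers sequences without accumulation points. It is not used in section 6, and it is the only place where an estimate of Cauchy type occurs.

**THEOREM 5.2.** *If $\{V_k\}$ is bounded, then $\liminf_{k\to\infty}\|\nabla\Phi(x^k)\|=0$.*

*Proof.* Suppose not, and put $v^k:=-\nabla\Phi(x^k)/\|\nabla\Phi(x^k)\|$. By equivalence of norms, there are $\varepsilon,M>0$ with $-\nabla\Phi(x^k)^Tv^k\ge2\varepsilon$ and $\|V_kv^k\|_2^2\le M$ for all $k$. Let $t_k:=\min\{\|x^{k+1}-x^k\|,\,2\varepsilon/M\}$. The step $t_kv^k$ is feasible in the accepted trial, so

$$a_k\ge\rho_1p_k(t_kv^k)\ge\rho_1\left(2\varepsilon t_k-\tfrac12Mt_k^2\right)\ge\rho_1\varepsilon t_k .$$

Hence $\sum_kt_k<\infty$. It follows that $t_k=\|x^{k+1}-x^k\|$ for large $k$ and that $\{x^k\}$ converges. Its limit is stationary by Theorem 5.1, so $\nabla\Phi(x^k)\to0$, a contradiction. ∎

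## 6. Superlinear convergence.

The map $H$ is *BD-regular* at $x$ if every matrix in $\partial_BH(x)$ is nonsingular [16]. The local analysis rests on the fact that the same vector $d_i$ occurs in both formulas of (2.2).

**LEMMA 6.1.** *Let $H(x^*)=0$. As $x\to x^*$, uniformly in $V\in\partial_BH(x)$,*

$$H(x)-V(x-x^*)=o(\|x-x^*\|). \tag{6.1}$$

*If $F'$ and $G'$ are Lipschitz continuous near $x^*$, the left-hand side is $O(\|x-x^*\|^2)$.*

*Proof.* Let $w$ be continuously differentiable near $x^*$ with $w(x^*)=0$. Its Taylor remainder

$$R_w(x):=w(x)-w'(x)(x-x^*)=\int_0^1\left[w'(x^*+t(x-x^*))-w'(x)\right](x-x^*)\,dt$$

is $o(\|x-x^*\|)$, and it is $O(\|x-x^*\|^2)$ if $w'$ is Lipschitz near $x^*$.

Consider the $i$th component of the left-hand side of (6.1). If $u_i(x^*)\ne0$, then $H_i$ is as smooth as $F$ and $G$ near $x^*$, and the component equals $R_{H_i}(x)$. If $u_i(x^*)=0$, then by (2.2) it equals $d_i^TR_{u_i}(x)$, where $\|d_i\|_2\le1+\sqrt2$. ∎

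**THEOREM 6.2.** *Let $H$ be BD-regular at an accumulation point $x^*$ of $\{x^k\}$. Then $x^*$ solves the GCP, $x^{k+1}=x^k-V_k^{-1}H(x^k)$ for all large $k$, and the whole sequence converges to $x^*$ Q-superlinearly. If $F'$ and $G'$ are Lipschitz continuous near $x^*$, the convergence is Q-quadratic.*

*Proof.* Theorem 5.1 and Lemma 2.1 give $V^TH(x^*)=0$ for a nonsingular $V$, so $H(x^*)=0$. For $x$ near $x^*$, the matrices in $\partial_BH(x)$ have uniformly bounded inverses. Otherwise, local boundedness and the closed graph of $\partial_BH$ would produce a singular element of $\partial_BH(x^*)$.

Let $x\to x^*$ with $x\ne x^*$, let $V\in\partial_BH(x)$, and put $s:=-V^{-1}H(x)$. The following estimates are uniform in $V$. By Lemma 6.1,

$$x+s-x^*=-V^{-1}\left[H(x)-V(x-x^*)\right]=o(\|x-x^*\|). \tag{6.2}$$

In particular, $\|s\|/\|x-x^*\|\to1$. Since $H$ is locally Lipschitz,

$$\|H(x+s)\|=O(\|x+s-x^*\|)=o(\|s\|)=o(\|H(x)\|).$$

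So there is a ball $B$ centered at $x^*$ such that, for all $x\in B\setminus\{x^*\}$ and all $V\in\partial_BH(x)$,

$$\|s\|\le\Delta_{\min},\qquad \Phi(x+s)\le(1-\rho_1)\Phi(x),\qquad \|x+s-x^*\|\le\tfrac12\|x-x^*\|. \tag{6.3}$$

Suppose $x^k\in B$. Then $x^k\ne x^*$, since the algorithm does not stop, and we may take $(x,V)=(x^k,V_k)$. By (3.1), $s$ is the unique maximizer of $p_k$ on $\Re^n$, and $p_k(s)=\Phi(x^k)$. The three inequalities in (6.3) say, in turn, that the first trial returns $s$, that it is accepted, and that $x^{k+1}$ is at most half as far from $x^*$ as $x^k$ is.

Some iterate lies in $B$, so by induction all later ones do, and $x^k\to x^*$. Now (6.2) reads $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. In the Lipschitz case, Lemma 6.1 improves the right-hand side to $O(\|x^k-x^*\|^2)$. ∎

## 7. Conclusions.

The convergence theorem of [7] has been proved by elementary calculus and compactness, for any trust region norm and any choice of starting radii not below $\Delta_{\min}$. Inequality (3.3) accounts for both the finiteness of each iteration and the stationarity of accumulation points, while the identities (2.2) account for the rates. Lemma 3.1 uses no complementarity structure, but it does depend on the lower bound for the starting radius. We make no claim about the classical update, which has no such bound.
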